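\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\Vs}{V^{(*)}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{Almost-everywhere convergence of the quasi-Grassmannian gradient flow
for analytic nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

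\begin{document}
\maketitle

\begin{abstract}
The quasi-Grassmannian gradient flow of Wang and Zhou is known to reach the
minimizer for linear operators and initial values near that minimizer. We study
it for orthogonally invariant, real-analytic semilinear energies on a bounded
domain. Every solution with $U_0^\top U_0\le I_N$ converges to a single
equilibrium. So does every solution with an initial value of full rank after a
sufficiently large shift, and then orthogonality is recovered exponentially
fast. Outside a set of initial values that is meager and null for all
nondegenerate Gaussian measures, the limit satisfies second-order optimality
conditions. For mean-field energies that are convex in the density matrix, such
as the reduced Hartree--Fock energy, this limit is a global minimizer at the
chemical potential fixed by the shift, provided that the mean-field
Hamiltonians have at most $N$ nonpositive eigenvalues. The interaction need not
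be weak. If the minimizer fills the lowest levels with an excitation gap $g>0$
and $U_0^\top U_0\le I_N$, the energy error of these solutions is
$O(e^{-2gt})$. This exponent is attained in the linear case.
\end{abstract}

\section{Introduction}

Mean-field models of electronic structure lead to eigenvalue problems in which
the operator depends on its own first $N$ eigenfunctions. Keeping $N$
approximate eigenfunctions orthonormal is costly and hard to parallelize
\cite{GLY}. Dai, Wang and Zhou \cite{DWZ} gave a locally convergent gradient
flow for the Kohn--Sham energy that conserves orthonormality. To dispense with
orthonormal initial values as well, Wang and Zhou \cite{WZ} introduced the
quasi-Grassmannian gradient flow
\[
 \dot U=-\nabla E(U)+UU^\top\nabla E(U).
\]

They treat the quadratic energy of a linear self-adjoint operator $\cH$. Their
convergence theorem \cite[Theorem 4.9]{WZ} states that the solution approaches
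the span of the first $N$ eigenfunctions. It assumes that $U_0$ lies in the
operator domain, that $0<U_0^\top U_0\le I_N$ and $U_0^\top\cH U_0<0$, and that
$U_0$ is close to the minimizer and has low energy. The proof rests on a closed
formula for the solution, and nonlinear problems are left for future work.

The present paper removes both the linearity and the closeness to the
minimizer. We work on a bounded domain with the orthogonally invariant
semilinear energies of Section~\ref{sec:problem}. The contributions are the
following.
\begin{itemize}
\item \emph{Existence and orthogonality.} Every $U_0\in(H_0^1)^N$ with
$U_0^\top U_0\le I_N$ generates a global solution (Theorem~\ref{thm:wp}). So
does every $U_0$ of full rank after a sufficiently large shift of $\cH$, and
then $U^\top U\to I_N$ exponentially (Theorem~\ref{thm:orth}).

\item \emph{Convergence.} If the energy is analytic, each of these solutions
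converges to a single equilibrium (Theorem~\ref{thm:conv}). For almost every
such initial value the limit satisfies second-order optimality conditions
(Theorem~\ref{thm:ae}).

\item \emph{Ground states.} Let the energy also be of mean-field type and convex
in the density matrix, and let the mean-field Hamiltonians have at most $N$
nonpositive eigenvalues. Then almost every solution with $U_0^\top U_0\le I_N$
converges to a global minimizer over $\{U^\top U\le I_N\}$. If the minimizer
fills the lowest levels with an excitation gap $g>0$, the energy error is
$O(e^{-2gt})$ (Theorem~\ref{thm:main}). For the reduced Hartree--Fock model the
eigenvalue condition holds for all large $N$, whatever the strength of the
repulsion (Corollary~\ref{cor:rhf}). It cannot be omitted in general
(Remark~\ref{rem:counter}).

\item \emph{Hartree--Fock and linear problems.} For the Hartree--Fock energy,
after a shift that does not depend on $U_0$, almost every solution with
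$U_0^\top U_0\le I_N$ converges to an orthonormal solution that fills the lowest
$N$ levels (Corollary~\ref{cor:hf}). For linear operators with
$\lambda_N<\min\{\lambda_{N+1},0\}$, we find the basin of the minimizer in
$\{U^\top U\le I_N\}$ and show that the exponent $2g$ is attained
(Corollary~\ref{cor:lin}). This contains \cite[Theorem 4.9]{WZ}.
\end{itemize}

For matrices, the linear flow is Oja's flow. Its basin and exponential
convergence go back to \cite{YHM,CHY}, and nonsymmetric matrices are treated in
\cite{TO}. Corollary~\ref{cor:lin} is an operator version of the symmetric case,
and the main novelty here is the nonlinear theory. The later papers
\cite{WZ2,WZ3,CDWZ} concern discretizations and inverse-operator variants for
linear problems. Those of \cite{WZ3,CDWZ} converge from energies below the first
excited level, at rates arbitrarily close to a spectral gap. For nonlinear
objectives in finite dimension, the explicit Euler scheme of the shifted flow is
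the algorithm PLAM of Gao, Liu and Yuan \cite{GLY}, who prove subsequential
convergence to stationary points for a large penalty. Theorem~\ref{thm:orth} is
a function-space counterpart of their analysis; see \cite{GVAA} for the related
landing flow. We know of no earlier result on convergence of the
quasi-Grassmannian flow to ground states of nonlinear problems.

The proofs combine several known ideas. We represent the flow as a Grassmann
gradient flow in a larger space, by the usual dilation of a contraction to an
isometry. Convergence then comes from the \L ojasiewicz--Simon inequality
\cite{Simon,FM}; Levitt \cite{Levitt} used its finite-dimensional form for
Hartree--Fock algorithms. Unstable equilibria are avoided by the stable manifold
argument of \cite{Henry,Lee}, together with backward uniqueness \cite{BT}. The
use of spare orbitals and a chemical potential against spurious minima is due to
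Kim, Mauri and Galli \cite{KMG}. The optimality of rank-deficient second-order
critical points is familiar from low-rank semidefinite programming \cite{JBAS}.
The sign computation for Hartree--Fock is that of \cite{BLLS}. Our rate comes
from Temple's inequality \cite{Temple}, applied to a Slater determinant in the
larger space.

Section~\ref{sec:prelim} fixes the notation and the hypotheses.
Section~\ref{sec:model} treats well-posedness and the representation of the
flow. Section~\ref{sec:asym} contains the asymptotic analysis, and
Section~\ref{sec:concl} states the limits of the results. The lemmas are proved
in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and preliminary lemmas}

Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary, and put
$L=L^2(\Omega)$ and $X=H_0^1(\Omega)$. Functions are real valued. As in
\cite{WZ}, the operator $\cH:X\to X'$ is bounded and symmetric and satisfies
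G{\aa}rding's inequality. Its realization in $L$ is self-adjoint. The domain
$\cD$, with the graph norm, embeds compactly in $X$. We denote the eigenvalues
by $\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions by $v_j$.

For $U=(u_1,\dots,u_N)$ and $W=(w_1,\dots,w_N)$, the matrix $U^\top W$ has
entries $(u_i,w_j)$, read as duality pairings where necessary. We set
$(U,W)=\tr(U^\top W)$ and $\|U\|^2=(U,U)$. Matrices carry the Frobenius norm,
and operators act columnwise. The operator $UU^\top$ is
$v\mapsto\sum_i(u_i,v)u_i$. For $w\in X$ and $a\in\R^N$ we write
$wa^\top=(a_1w,\dots,a_Nw)$. A dot denotes a time derivative and a prime a
Fr\'echet derivative.

Fix $\omega$ such that $\cA=\cH+\omega\ge1$, and give $X^N$ the equivalent norm
$\|U\|_1=\|\cA^{1/2}U\|$. When $\cH$ is shifted, $\cA$ is kept fixed. We use the
Stiefel manifold and its convex hull,
\[
 \cM^N=\{U\in X^N:U^\top U=I_N\},\qquad
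 \cB^N=\{U\in X^N:U^\top U\le I_N\},
\]
and write $[U]=\{UQ:Q\in\mathcal O^N\}$, where $\mathcal O^N$ is the orthogonal
group.

\begin{lemma}\label{lem:par}
Let $W\in H^1(t_0,t_1;L^N)\cap L^2(t_0,t_1;\cD^N)$ satisfy
$\|\dot W+\cA W\|\le K\|W\|_1$ almost everywhere.
\begin{itemize}
\item[(1)] If $t,\tau\in[t_0,t_1]$ and $1\le\tau-t\le2$, then
$\|W(\tau)\|_1\le e^{K^2}\|W(t)\|$.
\item[(2)] If $W(t_1)=0$, then $W\equiv0$.
\end{itemize}
\end{lemma}

A subset of $X^N$ is called \emph{thin} if it is covered by countably many sets
$A$ with the following property: there is a nonempty open cone $\mathcal K$,
depending on $A$, such that $x-y\notin\mathcal K$ for all $x,y\in A$. Here a cone
is a set invariant under multiplication by positive numbers. ``Almost every''
will mean ``outside a thin set''. Note that $\cB^N$ has nonempty interior.

\begin{lemma}\label{lem:thin}
Let $\Theta$ be a $C^1$ map from an open subset of $X^N$ into $X^N$.
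\begin{itemize}
\item[(1)] A thin set is meager, and it is null for every Gaussian measure with
full support on $X^N$.
\item[(2)] If $\Theta'(x)$ has dense range for every $x$, then preimages of thin
sets under $\Theta$ are thin.
\item[(3)] Let $\Theta(x_*)=x_*$, and let $\Theta'(x_*)$ be compact with spectral
radius greater than one. Then $x_*$ has an open neighborhood $\mathcal V$ for
which $\{x:\Theta^k(x)\in\mathcal V\text{ for all }k\ge0\}$ is thin.
\end{itemize}
\end{lemma}

The proofs are in Appendices~\ref{app:par} and~\ref{app:thin}.

\subsection{Nonlinear eigenvalue problem}\label{sec:problem}

We consider the energy
\[
 E(U)=\tfrac12\tr(U^\top\cH U)+F(U),\qquad U\in X^N.
\]
The following hypothesis is in force throughout the paper.
\begin{itemize}
\item[(A1)] $F(UQ)=F(U)$ for $Q\in\mathcal O^N$, and $F'(U)W=(f(U),W)$, where
$f:X^N\to L^N$ is $C^1$ and $f'$ is bounded on bounded sets. For each $R$ there
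is $C_R$ such that $F(U)\ge-\frac14\|U\|_1^2-C_R$ whenever $\|U\|\le R$.
\end{itemize}
Thus $\nabla E(U)=\cH U+f(U)$. We put
\[
 G=U^\top U,\quad S=I_N-G,\quad \Lambda=U^\top\nabla E(U),\quad
 \nabla_GE(U)=\nabla E(U)-U\Lambda .
\]
The matrix $\Lambda$ is symmetric, as one sees by differentiating
$E(Ue^{t\Xi})=E(U)$ for skew-symmetric $\Xi$. The nonlinear eigenvalue problem is
\begin{equation}\label{eq:nep}
 \nabla E(U)=U\Lambda,\qquad U\in\cM^N .
\end{equation}
We call $U$ an \emph{equilibrium} if $\nabla_GE(U)=0$. In that case $U\in\cD^N$,
and multiplication by $U^\top$ gives
\begin{equation}\label{eq:compl}
 S\Lambda=\Lambda S=0 .
\end{equation}
In particular, an equilibrium with $\Lambda<0$ solves \eqref{eq:nep}.

Three further hypotheses are used only where they are named.
\begin{itemize}
\item[(A2)] \emph{Analyticity.} The map $f:\cD^N\to L^N$ is real analytic.
\item[(A3)] \emph{Mean-field form.} $f(U)=\cN(U)U$, where $\cN$ is a $C^1$ map
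from $X^N$ to the bounded operators $X\to L$. Each $\cN(U)$ is symmetric, and
$\cN(UQ)=\cN(U)$ for $Q\in\mathcal O^N$.
\item[(A4)] \emph{Convexity in the density matrix.} (A3) holds, and for all
$U,V\in X^N$,
\[
 F(V)\ge F(U)+\tfrac12\tr\big(V^\top\cN(U)V-U^\top\cN(U)U\big).
\]
\end{itemize}
The linear problem $F=0$ satisfies all of them.

Assume (A3). The Hamiltonian $\cH_U=\cH+\cN(U)$ is self-adjoint on $\cD$ with
compact resolvent. By the min-max principle, its eigenvalues
$\lambda_1(U)\le\lambda_2(U)\le\cdots$ are locally Lipschitz on $X^N$. List, with
multiplicity, all sums of at most $N$ eigenvalues with distinct indices,
including the empty sum. Let $e(U)$ be the smallest sum and $e(U)+g(U)$ the
second smallest. We call $g(U)$ the \emph{excitation gap}. If $n$ of the numbers
$\lambda_1(U),\dots,\lambda_N(U)$ are negative, then
\begin{equation}\label{eq:gap}
 e(U)=\sum_{j\le n}\lambda_j(U),\qquad
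 g(U)=\begin{cases}
 \min\{\lambda_{N+1}(U),0\}-\lambda_N(U),&n=N,\\
 \min\{-\lambda_n(U),\lambda_{n+1}(U)\},&n<N,
 \end{cases}
\end{equation}
with $\lambda_0=-\infty$. The two smallest sums can be formed from the first
$N+1$ eigenvalues, so $e$ and $g$ are locally Lipschitz.

For $V\in\cB^N$, let $m_j$ be the diagonal entries of $VV^\top$ in an orthonormal
eigenbasis of $\cH_U$. Then $0\le m_j\le1$ and $\sum_jm_j\le N$, so
\begin{equation}\label{eq:kyfan}
 \tr(V^\top\cH_UV)=\sum_j\lambda_j(U)m_j\ge e(U).
\end{equation}
Hence $\eta(U)=\tr\Lambda(U)-e(U)$ is nonnegative on $\cB^N$. We call
$U\in\cB^N$ an \emph{Aufbau state} if $\eta(U)=0$, that is, if $U$ fills the
lowest levels of its own Hamiltonian.

\begin{example}\label{ex}
Let $d=3$ and $\cH=-\frac12\Delta+V_{\rm ext}$ with $V_{\rm ext}\in L^2(\Omega)$.
This allows Coulomb nuclei, and $\cD=H^2\cap H_0^1\subset L^\infty$. Put
$\rho=\sum_iu_i^2$ and
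$\cC(p,q)=\iint p(x)q(y)|x-y|^{-1}\,\mathrm dx\,\mathrm dy$. Hardy's inequality
gives $\||\cdot|^{-1}*(uz)\|_{L^\infty}\le2\|u\|\|\nabla z\|$. The Coulomb terms
below are therefore bounded polynomial maps on $X^N$.

(a) \emph{Kohn--Sham type energies.} Let
\[
 F(U)=\tfrac14\cC(\rho,\rho)+\tfrac12\int_\Omega\phi(\rho),\qquad
 \cN(U)=|\cdot|^{-1}*\rho+\phi'(\rho).
\]
Suppose that $\phi$ is analytic near $[0,\infty)$, and that on $[0,\infty)$ the
function $\phi''$ is bounded and $\phi(\rho)\ge-C(1+\rho^{3/2})$. Then
(A1)--(A3) hold. Indeed, $U\mapsto\phi'(\rho)$ is $C^1$ from $L^6$ to $L^3$ and
analytic on $L^\infty$, and
$\int\rho^{3/2}\le C\|U\|^{3/2}\|\nabla U\|^{3/2}$. If $\phi$ is convex, (A4)
holds too. The reduced Hartree--Fock model is $\phi=0$. The regularized exchange
term $\phi=-c(\rho+\varepsilon)^{4/3}$, with $c,\varepsilon>0$, satisfies
(A1)--(A3). For $\varepsilon=0$ it still satisfies (A1), because
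$\xi\mapsto|\xi|^{2/3}\xi$ is $C^1$ with derivative $O(|\xi|^{2/3})$.

(b) \emph{The Hartree--Fock energy.} Here
\[
 F(U)=\tfrac14\cC(\rho,\rho)-\tfrac14\sum_{i,j}\cC(u_iu_j,u_iu_j)\ge0,\qquad
 \cN(U)z=(|\cdot|^{-1}*\rho)z-\sum_i\big(|\cdot|^{-1}*(u_iz)\big)u_i ,
\]
and (A1)--(A3) hold.
\end{example}

\section{The quasi-Grassmannian gradient flow model}\label{sec:model}

We study
\begin{equation}\label{eq:flow}
 \dot U=-\nabla_GE(U),\qquad U(0)=U_0\in X^N .
\end{equation}
Equivalently, $\dot U+\cA U=h(U)$ with $h(U)=\omega U-f(U)+U\Lambda(U)$. By (A1),
the map $h:X^N\to L^N$ is $C^1$ and Lipschitz on bounded sets.

\subsection{Well-posedness}

For $U\in\cD^N$ define the dissipation
\begin{equation}\label{eq:D}
 D(U)=\|\nabla E(U)\|^2-\|\Lambda\|^2=\|\nabla_GE(U)\|^2+\tr(\Lambda S\Lambda).
\end{equation}

\begin{theorem}\label{thm:wp}
For each $U_0\in X^N$, problem \eqref{eq:flow} has a unique maximal solution
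\[
 U\in C([0,T);X^N)\cap C^1((0,T);X^N)\cap C((0,T);\cD^N),
\]
and $\|U(t)\|_1$ is unbounded if $T<\infty$. If $\dot\Phi=\Lambda\Phi$ and
$\Phi(0)=I_N$, then
\begin{equation}\label{eq:identities}
 S(t)=\Phi(t)S(0)\Phi(t)^\top,\qquad \ddt E(U)=-D(U).
\end{equation}
If $U_0\in\cB^N$, the solution is global, stays in $\cB^N$, and is bounded in
$X^N$.
\end{theorem}

\begin{proof}
The operator $\cA$ is sectorial, $X$ is the domain of $\cA^{1/2}$, and $h$ is
Lipschitz on bounded sets. The first assertion is therefore the standard theory
of semilinear parabolic equations
\cite[Theorems 3.3.3, 3.3.4 and 3.5.2]{Henry}. From $U^\top\dot U=-S\Lambda$ we
get $\dot S=\Lambda S+S\Lambda$, which gives the first identity. The second is
$(\nabla E(U),\dot U)=-\|\nabla E(U)\|^2+\|\Lambda\|^2$.

If $S(0)\ge0$, then $S(t)\ge0$. Hence $D\ge0$ and $\|U\|^2\le N$. By (A1),
$\frac14\|U(t)\|_1^2\le E(U(t))+C\le E(U_0)+C$, and so $T=\infty$.
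\end{proof}

Let $\Theta:U_0\mapsto U(1)$ be the time-one map, defined on the open set where
$T>1$. Since $h$ is $C^1$, so is $\Theta$ \cite[Theorem 3.4.4]{Henry}. Its
derivative is $\Theta'(U_0)W_0=W(1)$, where
\begin{equation}\label{eq:linearized}
 \dot W+\cA W=h'(U(t))W,\qquad W(0)=W_0 .
\end{equation}

\subsection{Representation on a Grassmann manifold}

Put $\hat X=X\oplus\R^N$, with the inner product of $L\oplus\R^N$. An element of
$\hat X^N$ is a pair $Z=(U;B)$ with $B\in\R^{N\times N}$, and
$Z^\top Z=U^\top U+B^\top B$. Let $\hat E(Z)=E(U)$.

\begin{proposition}\label{prop:lift}
Let $U_0\in\cB^N$, $B(t)=S(0)^{1/2}\Phi(t)^\top$ and $Z=(U;B)$. Then
$Z^\top Z=I_N$ and
\[
 \dot Z=-\nabla\hat E(Z)+ZZ^\top\nabla\hat E(Z),\qquad \|\dot Z\|^2=D(U).
\]
\end{proposition}

\begin{proof}
We have $B^\top B=S$ by \eqref{eq:identities}, and $\dot B=B\Lambda$. It remains
to note that $\nabla\hat E(Z)=(\nabla E(U);0)$ and
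$Z^\top\nabla\hat E(Z)=\Lambda$.
\end{proof}

On $\cB^N$ the flow is thus an ordinary Grassmann gradient flow in a space with
$N$ additional states of zero energy.

Now assume (A3). Let $U\in\cB^N$ and $Z=(U;B)$ with $B^\top B=S$. An orthonormal
eigenbasis of $\cH_U$ and the standard basis of $\R^N$ together form an
eigenbasis of $\cH_U\oplus0$. For a set $J$ of $N$ basis vectors, let $\hat V_J$
have these vectors as columns. Let $\sigma_J$ be the sum of their eigenvalues,
and put
\[
 p_J=\det(\hat V_J^\top Z)^2 .
\]

\begin{lemma}\label{lem:temple}
We have $\sum_Jp_J=1$ and $\sum_J\sigma_Jp_J=\tr\Lambda$. If in addition
$U\in\cD^N$, then
\begin{equation}\label{eq:temple}
 D(U)\ge\eta(U)\big(g(U)-\eta(U)\big).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:temple}.

\section{Asymptotic behavior}\label{sec:asym}

\subsection{Asymptotic orthogonality}

Outside $\cB^N$ the energy need not decrease, and solutions can blow up. For
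example, if $F=0$, $N=1$ and $U=xv_j$, then $\dot x=\lambda_jx(x^2-1)$. As a
substitute we use the energy of the orthonormalized frame $Y=UG^{-1/2}$.

\begin{lemma}\label{lem:frame}
Let $0<\alpha\le1\le\beta$ and $\alpha I_N\le G(0)\le\beta I_N$. Suppose that
$\Lambda(t)\le-cI_N$ and $\|U(t)\|_1\le r$ on $[0,T')$, where $c\ge0$. Then on
$(0,T')$,
\begin{gather}
 \alpha I_N\le G(t)\le\beta I_N,\qquad \|S(t)\|\le e^{-2ct}\|S(0)\|,
 \label{eq:Gbound}\\
 \ddt E(Y)\le-\tfrac12\|\nabla_GE(Y)\|^2+K\|S\|^2,\qquad
 \|\dot U\|\le C\big(\|\nabla_GE(Y)\|+\|S\|\big).\label{eq:EY}
\end{gather}
The constant $K$ depends on $\alpha,\beta,r$ and $F$, and is unaffected by
shifts of $\cH$.
\end{lemma}

The proof is in Appendix~\ref{app:frame}. Let $\cL_-$ be the set of initial
values whose solution is global, is bounded in $X^N$, and satisfies
$\Lambda(t)\le-cI_N$ for all $t\ge0$ and some $c>0$. Such initial values have
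full rank, and $S(t)\to0$ exponentially by \eqref{eq:Gbound}. A shift of $\cH$
does not change the solutions $U$ of \eqref{eq:nep}, and it can move any initial
value of full rank into $\cL_-$.

\begin{theorem}\label{thm:orth}
For every $\alpha\in(0,1]$ and $r_0>0$ there is $s_0>0$ with the following
property. If $\cH$ is replaced by $\cH-s$ with $s\ge s_0$, then every $U_0$ with
$\|U_0\|_1\le r_0$ and $U_0^\top U_0\ge\alpha I_N$ belongs to $\cL_-$, and
\[
 \|I_N-U(t)^\top U(t)\|\le e^{-\alpha st}\,\|I_N-U_0^\top U_0\|,\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
In this proof $E$ and $\Lambda$ refer to the unshifted operator. The shift
replaces $\Lambda$ by $\Lambda-sG$ and changes $E$ by a constant on $\cM^N$.

Put $\beta=\max\{1,r_0^2\}$, so that $G(0)\le\beta I_N$ and
$\|S(0)\|^2\le N\beta^2$. Let $E_1$ be the supremum of $E$ on the ball
$\|Y\|_1\le r_0/\sqrt\alpha$. By (A1) there is $r>r_0$ such that
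\[
 Y\in\cM^N,\quad E(Y)\le E_1+1\quad\Longrightarrow\quad\sqrt\beta\,\|Y\|_1\le r-1 .
\]
Let $K_0$ bound $\|\Lambda(V)\|$ for $\|V\|_1\le r$, and let $K$ be the constant
of Lemma~\ref{lem:frame}. Choose $s_0>0$ with $\alpha s_0\ge2K_0$ and
$2\alpha s_0\ge KN\beta^2$.

Let $[0,T')$ be the largest interval on which the solution exists,
$\|U\|_1<r$, and $\Lambda-sG<0$. It is nonempty. Lemma~\ref{lem:frame} with $c=0$
gives $G\ge\alpha I_N$ there, so that in fact
$\Lambda-sG\le-\frac12\alpha sI_N$. Applying the lemma again with
$c=\alpha s/2$, we obtain the asserted decay of $S$ and
\[
 E(Y(t))\le E_1+K\int_0^t\|S\|^2\le E_1+\frac{KN\beta^2}{2\alpha s}\le E_1+1 .
\]
Hence $\|U\|_1\le\sqrt\beta\,\|Y\|_1\le r-1$. Both conditions that define $T'$
thus hold with a uniform margin. By Theorem~\ref{thm:wp}, $T'=\infty$.
\end{proof}

\subsection{Gradient behavior}

The metric behind the flow degenerates on the boundary of $\cB^N$.
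Proposition~\ref{prop:lift} shows how to obtain a gradient inequality that holds
up to this boundary.

\begin{lemma}\label{lem:LS}
Assume (A2), and let $U_*\in\cB^N$ be an equilibrium. There are
$\theta\in[\frac12,1)$ and $C$ such that
\[
 |E(U)-E(U_*)|^\theta\le C\,D(U)^{1/2}
\]
for all $U\in\cB^N$ in a $\cD^N$-neighborhood of $U_*$.
\end{lemma}

The proof is in Appendix~\ref{app:LS}.

\begin{theorem}\label{thm:conv}
Let $U_0\in\cB^N\cup\cL_-$. Then $\|\nabla_GE(U(t))\|_1\to0$, and
$\{U(t):t\ge1\}$ is relatively compact in $\cD^N$. Each limit point is an
equilibrium in $\cB^N$, and it solves \eqref{eq:nep} if $U_0\in\cL_-$. If (A2)
holds, then $U(t)$ converges in $\cD^N$ to a single equilibrium $U_\infty$.
\end{theorem}

\begin{proof}
If $U_0\in\cB^N$, put $\ell=E(U)$ and $b=D(U)^{1/2}$. Otherwise $U_0\in\cL_-$,
and we put
\[
 \ell=E(Y)+\frac{2K+1}{8c}\|S\|^2,\qquad
 b=\big(\|\nabla_GE(Y)\|^2+\|S\|^2\big)^{1/2}.
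\]
In the second case $\ddt\|S\|^2=4\tr(S\Lambda S)\le-4c\|S\|^2$. By \eqref{eq:D},
\eqref{eq:identities} and \eqref{eq:EY}, both cases satisfy
\begin{equation}\label{eq:lyap}
 \dot\ell\le-\tfrac12b^2,\qquad \|\dot U\|\le Cb .
\end{equation}
The function $\ell$ is bounded below, so it decreases to a limit $\ell_\infty$.

Apply Lemma~\ref{lem:par}(1) to $U(\cdot+\delta)-U$, divide by $\delta$, and let
$\delta\to0$. This gives $\|\dot U(t+2)\|_1\le C\|\dot U(\tau)\|$ for $t>0$ and
$\tau\in[t,t+1]$. Therefore
\begin{equation}\label{eq:smooth}
 \|\dot U(t+2)\|_1^2\le C\int_t^{t+1}\|\dot U\|^2\le C\big(\ell(t)-\ell_\infty\big)
 \longrightarrow0 .
\end{equation}
It follows that $\cA U=h(U)-\dot U$ is bounded in $L^N$ for $t\ge1$, so the orbit
is relatively compact in $X^N$. The same identity and the continuity of $h$ give
relative compactness in $\cD^N$. Every limit point $U_*$ is an equilibrium in
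$\cB^N$ with $E(U_*)=\ell_\infty$. If $U_0\in\cL_-$, then $U_*\in\cM^N$ by
\eqref{eq:Gbound}.

Now assume (A2), and fix a limit point $U_*$. The topologies of $L^N$ and $\cD^N$
agree on the compact closure of the orbit. We claim that for some $\delta>0$,
\begin{equation}\label{eq:LSorbit}
 (\ell(t)-\ell_\infty)^\theta\le Cb(t)\qquad
 \text{if }t\ge1\text{ and }\|U(t)-U_*\|<\delta .
\end{equation}
In the first case this is Lemma~\ref{lem:LS}. In the second case apply that
lemma to $Y$, for which $D(Y)=\|\nabla_GE(Y)\|^2$, and use
$\|S\|^{2\theta}\le C\|S\|$.

If $\ell$ reaches $\ell_\infty$ in finite time, then $U$ is eventually constant by
\eqref{eq:lyap}. Otherwise \eqref{eq:lyap} and \eqref{eq:LSorbit} give
\[
 \|\dot U\|\le-C_1\ddt(\ell-\ell_\infty)^{1-\theta}
 \qquad\text{while }\|U-U_*\|<\delta .
\]
Choose $t_0\ge1$ such that $\|U(t_0)-U_*\|$ and
$C_1(\ell(t_0)-\ell_\infty)^{1-\theta}$ are both less than $\delta/2$. The
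solution then never leaves the $\delta$-ball and has finite length in $L^N$. So
it converges to $U_*$ in $L^N$, and hence in $\cD^N$.
\end{proof}

We next identify the limit for almost every initial value.

\begin{lemma}\label{lem:stab}
\begin{itemize}
\item[(1)] The operator $\Theta'(U_0)$ is compact and has dense range for every
$U_0$ in the domain of $\Theta$.
\item[(2)] Let $U\in\cB^N$ be an equilibrium at which $\Theta'(U)$ has spectral
radius at most one. Then
\begin{equation}\label{eq:second}
 \Lambda\le0,\qquad
 \langle\nabla^2E(U)W,W\rangle\ge\tr(\Lambda W^\top W)
 \quad\text{for all }W\in X^N\text{ with }U^\top W=0 .
\end{equation}
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:stab}. Under (A3) we consider two alternative
conditions.
\begin{itemize}
\item[(B1)] $\big(\cN'(U)[wa^\top]\,Ua,\,w\big)\le0$ for all $U\in X^N$, $w\in X$
and $a\in\R^N$.
\item[(B2)] $\lambda_{N+1}(U)>0$ for all $U\in\cB^N$.
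\end{itemize}
Condition (B1) holds for linear problems and, as shown below, for Hartree--Fock.
Condition (B2) holds if $\cN\ge0$ and $\lambda_{N+1}>0$.

\begin{theorem}\label{thm:ae}
Assume (A2). There is a thin set $\mathcal E\subset X^N$ such that $U_\infty$
satisfies \eqref{eq:second} for every
$U_0\in(\cB^N\cup\cL_-)\setminus\mathcal E$. If also (A3) and one of (B1), (B2)
hold, then $U_\infty$ is an Aufbau state for these $U_0$.
\end{theorem}

\begin{proof}
Call an equilibrium unstable if $\Theta'$ has spectral radius greater than one
there. By Lemmas~\ref{lem:thin}(3) and~\ref{lem:stab}(1), it has an open
neighborhood $\mathcal V$ in which only a thin set of points remains under all
iterates of $\Theta$. Since $X^N$ is separable, countably many such neighborhoods
$\mathcal V_j$ cover all unstable equilibria. Let $A_j$ be the corresponding thin
sets, and put
\[
 \mathcal E=\bigcup_j\bigcup_{k\ge0}\Theta^{-k}(A_j).
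\]
This set is thin by Lemmas~\ref{lem:thin}(2) and~\ref{lem:stab}(1). A solution
that converges to an unstable equilibrium eventually stays in some
$\mathcal V_j$, so its initial value lies in $\mathcal E$. The first assertion now
follows from Theorem~\ref{thm:conv} and Lemma~\ref{lem:stab}(2).

Assume (A3) and write $U=U_\infty$. By \eqref{eq:compl}, the matrices $\Lambda$
and $G$ have a common orthonormal eigenbasis $a_1,\dots,a_N$. Let
$\epsilon_1\le\dots\le\epsilon_N\le0$ be the corresponding eigenvalues of
$\Lambda$, and let $z_i=Ua_i$. The $z_i$ are mutually orthogonal and satisfy
$\cH_Uz_i=\epsilon_iz_i$. Again by \eqref{eq:compl}, $\|z_i\|=1$ whenever
$\epsilon_i<0$.

Let $\epsilon$ be the lowest eigenvalue of $\cH_U$ on the orthogonal complement
of the $z_i$, with normalized eigenfunction $w$. Taking $W=wa_i^\top$ in
\eqref{eq:second} gives
\begin{equation}\label{eq:swap}
 \epsilon-\epsilon_i+\big(\cN'(U)[wa_i^\top]\,z_i,\,w\big)\ge0,\qquad 1\le i\le N .
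\end{equation}
We claim that $\epsilon\ge\epsilon_N$. Under (B1) this is \eqref{eq:swap} with
$i=N$. Under (B2) there are two cases. If some $z_i$ vanishes, then
$\epsilon_i=0$, and \eqref{eq:swap} gives $\epsilon\ge0$. If none vanishes, the
$z_i$ are $N$ independent eigenfunctions with nonpositive eigenvalues, and (B2)
gives $\epsilon>0$. This proves the claim.

If $\epsilon_N<0$, the $\epsilon_i$ are therefore the $N$ lowest eigenvalues of
$\cH_U$. If $\epsilon_N=0$, the negative $\epsilon_i$ are all the negative
eigenvalues of $\cH_U$. In both cases
\begin{equation}\label{eq:aufbau}
 \epsilon_i=\min\{\lambda_i(U),0\},\qquad 1\le i\le N,
\end{equation}
and hence $\tr\Lambda=e(U)$.
\end{proof}

\subsection{Energy behavior}

We now state the main theorem.

\begin{theorem}\label{thm:main}
Assume (A2)--(A4).
\begin{itemize}
\item[(1)] Let (B1) or (B2) hold. Then for almost every
$U_0\in\cB^N\cup\cL_-$, the solution converges in $\cD^N$ to a global minimizer
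of $E$ on $\cB^N$.
\item[(2)] Let $\Vs\in\cB^N$ be an Aufbau state with $g_*=g(\Vs)>0$, and let $n$
be as in \eqref{eq:gap} at $\Vs$. Then $[\Vs]$ is the set of all minimizers of
$E$ on $\cB^N$. The operator $\Vs(\Vs)^\top$ is the spectral projection onto the
first $n$ levels of $\cH_{\Vs}$; in particular, $\Vs\in\cM^N$ if $n=N$. If
$U_0\in\cB^N$ and $U_\infty$ is a minimizer, then for $t\ge1$,
\begin{equation}\label{eq:rates}
 E(U(t))-E(\Vs)\le Ce^{-2g_*t},\qquad
 \|U(t)-U_\infty\|_1+\|\nabla_GE(U(t))\|_1\le Ce^{-g_*t},
\end{equation}
where $C$ may depend on $U_0$.
\end{itemize}
\end{theorem}

\begin{proof}
By (A4) and \eqref{eq:kyfan}, all $U,V\in\cB^N$ satisfy
\begin{equation}\label{eq:dual}
 2\big(E(V)-E(U)\big)\ge\tr(V^\top\cH_UV)-e(U)-\eta(U)\ge-\eta(U).
\end{equation}
Thus every Aufbau state is a global minimizer, and (1) follows from
Theorem~\ref{thm:ae}.

For (2), take $U=\Vs$ in \eqref{eq:dual}. Every minimizer $V$, including $\Vs$,
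then gives equality in \eqref{eq:kyfan}. Since $g_*>0$, formula \eqref{eq:gap}
shows that equality forces $m_j=1$ for $j\le n$ and $m_j=0$ for $j>n$. As
$0\le VV^\top\le1$, the operator $VV^\top$ is the stated spectral projection.
Hence $VV^\top=\Vs(\Vs)^\top$, which means that $V\in[\Vs]$.

Let $y(t)=E(U(t))-E(\Vs)\ge0$. By \eqref{eq:dual}, $2y\le\eta(U)$. The function
$g-\eta$ is locally Lipschitz and equals $g_*$ at $U_\infty$. For large $t$ it is
therefore positive along the solution, and \eqref{eq:identities} and
\eqref{eq:temple} give
\begin{equation}\label{eq:gronwall}
 \dot y=-D(U)\le-\eta(U)\big(g(U)-\eta(U)\big)
 \le-2\big(g_*-C\|U-U_\infty\|_1\big)\,y .
\end{equation}
This first yields $y\le Ce^{-g_*t}$. By \eqref{eq:smooth} with $\ell=E(U)$, we
get $\|\dot U\|_1\le Ce^{-g_*t/2}$, so $\|U-U_\infty\|_1$ is integrable in time.
Returning to \eqref{eq:gronwall}, we obtain $y\le Ce^{-2g_*t}$. One more use of
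\eqref{eq:smooth} gives $\|\dot U\|_1\le Ce^{-g_*t}$, and integration from $t$ to
$\infty$ completes \eqref{eq:rates}.
\end{proof}

In the first application, the flow itself determines how many orbitals are
occupied. The symbols $E$, $\lambda_j$ and $\lambda_j(\cdot)$ in the statement
refer to the unshifted operator.

\begin{corollary}\label{cor:rhf}
In Example~\ref{ex}(a), let $\phi$ be convex and nondecreasing on $[0,\infty)$,
for instance $\phi=0$. Fix $\mu\in\R$, choose $N$ with $\lambda_{N+1}>\mu$, and
run the flow with $\cH-\mu$. For almost every $U_0\in\cB^N$, the limit minimizes
$E(V)-\frac\mu2\|V\|^2$ over $\bigcup_{M\ge1}\cB^M$.

Suppose further that some $\Vs\in\cM^n$ spans the first $n$ eigenfunctions of
$\cH_{\Vs}$ and that $\lambda_n(\Vs)<\mu<\lambda_{n+1}(\Vs)$. Then for these
$U_0$ the convergence is exponential, and
$U_\infty U_\infty^\top=\Vs(\Vs)^\top$.
\end{corollary}

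\begin{proof}
Since $\cN\ge0$, condition (B2) holds for the shifted operator. By
Theorem~\ref{thm:ae}, $U_\infty$ is an Aufbau state. By (B2), $e(U_\infty)$ is the
sum of all negative eigenvalues of $\cH_{U_\infty}-\mu$. Thus \eqref{eq:kyfan} and
\eqref{eq:dual} hold at $U=U_\infty$ for $V$ with any number of columns. This
proves the first assertion.

For the second, $\lambda_n\le\lambda_n(\Vs)<\mu$ implies $n\le N$. After adding
$N-n$ zero columns, $\Vs$ is an Aufbau state of the shifted problem with positive
excitation gap. Apply Theorem~\ref{thm:main}(2).
\end{proof}

\begin{corollary}\label{cor:hf}
In Example~\ref{ex}(b), replace $\cH$ by $\cH-s$, where
\[
 s>\max\big\{\langle\cH v,v\rangle+2N\|\nabla v\|:\
 v\in\operatorname{span}\{v_1,\dots,v_N\},\ \|v\|=1\big\}.
\]
For almost every $U_0\in\cB^N$, the limit $U_\infty$ solves \eqref{eq:nep} and
spans the first $N$ eigenfunctions of $\cH_{U_\infty}$, and
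$\lambda_N(U_\infty)<\lambda_{N+1}(U_\infty)$. Moreover,
$I_N-U(t)^\top U(t)\to0$ exponentially.
\end{corollary}

\begin{proof}
With $z=Ua$, direct differentiation gives
\[
 \big(\cN'(U)[wa^\top]z,w\big)=\cC(zw,zw)-\cC(z^2,w^2)
 =-\frac12\iint\frac{(z(x)w(y)-z(y)w(x))^2}{|x-y|}\,\mathrm dx\,\mathrm dy .
\]
So (B1) holds, with strict inequality when $z$ and $w$ are independent. For
$U\in\cB^N$ and $\|v\|=1$, Hardy's inequality gives
$(\cN(U)v,v)\le\cC(\rho,v^2)\le2N\|\nabla v\|$. By the min-max principle,
$\lambda_N(U)<0$ on $\cB^N$ after the shift.

Now \eqref{eq:aufbau} gives $\Lambda(U_\infty)<0$, hence $U_\infty\in\cM^N$. The
strict gap follows from \eqref{eq:swap} with $i=N$. Finally
$\Lambda(t)\le-cI_N$ for some $c>0$ and all large $t$, so $S(t)$ decays
exponentially by \eqref{eq:identities}.
\end{proof}

In the linear case the exceptional set in $\cB^N$ is explicit.

\begin{corollary}\label{cor:lin}
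Let $F=0$ and $g_*=\min\{\lambda_{N+1},0\}-\lambda_N>0$, and put
$\Vs=(v_1,\dots,v_N)$. For $U_0\in\cB^N$, we have $U_\infty\in[\Vs]$ if and only
if $\det((\Vs)^\top U_0)\ne0$. In that case \eqref{eq:rates} holds, and
\begin{equation}\label{eq:explicit}
 E(U(t))-E(\Vs)\le\frac{E(U_0)-E(\Vs)}{\det((\Vs)^\top U_0)^2}\,e^{-2g_*t},
 \qquad t\ge0 .
\end{equation}
On a nonempty open set of such initial values, the left side is also bounded
below by a positive multiple of $e^{-2g_*t}$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:lift}, $\dot Z=-(\cH\oplus0)Z+Z\Lambda$. Liouville's
formula for $\det(\hat V_J^\top Z)$ gives $\dot p_J=2(\tr\Lambda-\sigma_J)p_J$.
Put $e=2E(\Vs)$. By Lemma~\ref{lem:temple},
\[
 p_J(t)=\frac{p_J(0)e^{-2(\sigma_J-e)t}}{\sum_{J'}p_{J'}(0)e^{-2(\sigma_{J'}-e)t}},
 \qquad
 2E(U(t))-e=\sum_J(\sigma_J-e)p_J(t).
\]
The set $J_*=\{v_1,\dots,v_N\}$ has $\sigma_{J_*}=e$ and
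$p_{J_*}=\det((\Vs)^\top U)^2$. Every other $J$ has $\sigma_J\ge e+g_*$.

If $p_{J_*}(0)=0$, then $2E(U(t))\ge e+g_*$ for all $t$. Otherwise the
denominator lies between $p_{J_*}(0)$ and $1$. The lower bound gives
\eqref{eq:explicit}, and Theorem~\ref{thm:main}(2) applies. The upper bound gives
\[
 2E(U(t))-e\ge g_*p_J(0)e^{-2g_*t}\qquad\text{whenever }\sigma_J=e+g_* .
\]
For $U_0=(v_1,\dots,v_{N-1},xv_N+yv_{N+1})$ with $xy\ne0$ and $x^2+y^2<1$, both
$p_{J_*}(0)$ and one such $p_J(0)$ are positive. They remain positive at nearby
interior points of $\cB^N$.
\end{proof}

The hypotheses of \cite[Theorem 4.9]{WZ} imply $U_0\in\cB^N$ and $g_*>0$. By
\cite[Lemma 4.8]{WZ}, they also imply $\det((\Vs)^\top U_0)\ne0$. That theorem is
therefore a special case of Corollary~\ref{cor:lin}.

\begin{remark}\label{rem:counter}
Theorem~\ref{thm:main}(1) fails if neither (B1) nor (B2) is assumed. Let $N=1$,
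$\lambda_1<\lambda_2<\min\{\lambda_3,0\}$ and $x_j=(u,v_j)$. Take
$F(u)=\kappa x_1^2x_2^2$ with $\kappa>\lambda_2-\lambda_1$. Then (A1)--(A4) hold
with $\cN(u)=2\kappa x_1x_2(v_1v_2^\top+v_2v_1^\top)$. For $\|u\|\le1$ and
$x_2^2\ge\frac12$,
\[
 2E(u)-\lambda_2=(\lambda_1-\lambda_2+2\kappa x_2^2)x_1^2
 +\sum_{j\ge3}(\lambda_j-\lambda_2)x_j^2+|\lambda_2|(1-\|u\|^2)\ge c(1-x_2^2)
\]
with some $c>0$. The conditions $\|u\|<1$, $x_2^2>\frac12$ and
$2E(u)-\lambda_2<c/2$ define a nonempty open set. It is invariant, because the
energy does not increase. On this set $E\ge\lambda_2/2>E(v_1)$.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

For analytic semilinear energies, the quasi-Grassmannian flow converges from
every initial value in $\cB^N$. For convex mean-field energies under (B1) or
(B2), almost every such solution reaches a ground state.

The results have the following limits. The domain is bounded. For the
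unregularized exchange term $-c\rho^{4/3}$ we obtain Theorems~\ref{thm:wp}
and~\ref{thm:orth} and the subsequential part of Theorem~\ref{thm:conv}, but not
a single limit. In Corollary~\ref{cor:rhf} the chemical potential is prescribed,
not the particle number, and $N$ may be much larger than the number of occupied
orbitals. The Hartree--Fock limit is an Aufbau state, but we do not claim that it
is a global minimizer. Time discretizations are not considered.

\appendix
\section{Detailed proofs}

\subsection{Proof of Lemma~\ref{lem:par}}\label{app:par}

Put $R=\dot W+\cA W$. Testing with $W$ and with $\cA W$ gives
\[
 \ddt\|W\|^2+\|W\|_1^2\le K^2\|W\|^2,\qquad
 \ddt\|W\|_1^2\le\tfrac12\|R\|^2\le\tfrac12K^2\|W\|_1^2 .
\]
The first inequality yields $\int_t^{t+1}\|W\|_1^2\le e^{K^2}\|W(t)\|^2$. The
second yields $\|W(\tau)\|_1^2\le e^{K^2}\|W(s)\|_1^2$ for $s\in[t,t+1]$.
Averaging over $s$ proves (1).

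For (2) we follow \cite{BT}. Where $W\ne0$, the quotient $q=\|W\|_1^2/\|W\|^2$
satisfies
\[
 \dot q=\frac{2(R,\cA W-qW)-2\|\cA W-qW\|^2}{\|W\|^2}\le\tfrac12K^2q,\qquad
 \ddt\log\|W\|\ge-q-K\sqrt q .
\]
Thus $q$ stays bounded on bounded intervals, and a nonzero $W$ cannot reach zero
in finite time.\qed

\subsection{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

(1) Let the differences of $A$ avoid the open cone $\mathcal K$. The same is true
of the closure $\bar A$. For $z\in\mathcal K$, the translates $\bar A+tz$,
$t\in\R$, are pairwise disjoint. Hence $\bar A$ has empty interior.

A Gaussian measure with full support has a dense Cameron--Martin space, and
translations by its elements preserve null sets \cite{Bogachev}. Choose $z$ in
that space and in $\mathcal K$. If $\bar A$ had positive measure, there would be
uncountably many disjoint sets of positive measure, which is impossible.

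(2) Let $A$ and $\mathcal K$ be as above, and fix $x$. Choose $z$ with
$\Theta'(x)z\in\mathcal K$. Since $\Theta$ is $C^1$, there are balls $\mathcal V$
about $x$ and $\mathcal W$ about $z$ with the following property. If
$x_1,x_2\in\mathcal V$ and $x_1-x_2=tz_1$ with $t>0$ and $z_1\in\mathcal W$, then
\[
 t^{-1}\big(\Theta(x_1)-\Theta(x_2)\big)
 =\int_0^1\Theta'(x_2+stz_1)z_1\,\mathrm ds\in\mathcal K .
\]
So the differences of $\Theta^{-1}(A)\cap\mathcal V$ avoid the cone generated by
$\mathcal W$. Countably many such $\mathcal V$ cover the domain of $\Theta$.

(3) Let $T=\Theta'(x_*)$. By compactness there are $1<r_1<r_2$ such that the
spectrum of $T$ misses $\{r_1\le|\lambda|\le r_2\}$ and meets
$\{|\lambda|>r_2\}$. Let $z=z_++z_-$ be the associated spectral splitting. There
is an equivalent norm $|z|=\max\{|z_+|,|z_-|\}$ in which $|Tz_+|\ge r_2|z_+|$ and
$|Tz_-|\le r_1|z_-|$.

Choose a ball $\mathcal V$ about $x_*$ on which $\Theta-T$ has Lipschitz constant
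at most $\varepsilon=(r_2-r_1)/3$. Let $\mathcal K=\{z:|z_+|>|z_-|\}$. If
$x_1,x_2\in\mathcal V$ and $z=x_1-x_2\in\mathcal K$, then
$\tilde z=\Theta(x_1)-\Theta(x_2)$ satisfies
\[
 |\tilde z_+|\ge(r_2-\varepsilon)|z_+|>(r_1+\varepsilon)|z_+|\ge|\tilde z_-| .
\]
So the difference stays in $\mathcal K$ and grows geometrically. The two orbits
cannot both remain in $\mathcal V$.\qed

\subsection{Proof of Lemma~\ref{lem:temple}}\label{app:temple}

Let $M(\tau)=Z^\top e^{-\tau(\cH_U\oplus0)}Z$ for $\tau\ge0$. The Cauchy--Binet
formula, applied to finite truncations of the eigenbasis, gives in the limit
\[
 \det M(\tau)=\sum_Jp_Je^{-\tau\sigma_J}.
\]
Since $M(0)=I_N$, the $p_J$ form a probability distribution. The function $M$ is
$C^1$ up to $\tau=0$, with $M'(0)=-\Lambda$. If $U\in\cD^N$, it is $C^2$, with
$\tr M''(0)=\|\nabla E(U)\|^2$.

Differentiate $\log\det M$ and let $\tau\downarrow0$. Monotone convergence
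applies because $\sigma_J\ge e(U)$. We find that $\sigma_J$ has mean $\tr\Lambda$
and, for $U\in\cD^N$, variance $\|\nabla E(U)\|^2-\|\Lambda\|^2=D(U)$.

Each $\sigma_J$ is a sum of at most $N$ eigenvalues of $\cH_U$. Hence no
$\sigma_J$ lies strictly between $e=e(U)$ and $e+g$, where $g=g(U)$. Therefore
\[
 0\le\sum_Jp_J(\sigma_J-e)(\sigma_J-e-g)=D(U)+\eta(U)^2-g\,\eta(U),
\]
which is \eqref{eq:temple}.\qed

\subsection{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

The operator norm of $\Phi(t)$ is at most $e^{-ct}$, and
$(1-\beta)I_N\le S(0)\le(1-\alpha)I_N$. So \eqref{eq:Gbound} follows from
\eqref{eq:identities}.

Let $P=YY^\top$ be the orthogonal projection onto the span of $U$. We have
\[
 \nabla E(U)G^{-1/2}=\nabla E(Y)+R,\qquad R=f(U)G^{-1/2}-f(Y).
\]
Since $\|G^{-1/2}-I_N\|\le C\|S\|$ and $f$ is Lipschitz on bounded sets,
$\|R\|\le K_1\|S\|$, where $K_1$ depends only on $\alpha,\beta,r$ and $F$.
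Projecting \eqref{eq:flow} gives
\[
 (1-P)\dot Y=(1-P)\dot UG^{-1/2}=-\nabla_GE(Y)-(1-P)R,\qquad
 P\dot U=-UG^{-1}S\Lambda .
\]
These identities give the bound on $\|\dot U\|$.

The matrix $Y^\top\dot Y$ is skew-symmetric and $\Lambda(Y)$ is symmetric, so
$(\nabla E(Y),P\dot Y)=0$. Hence
\[
 \ddt E(Y)=-\big(\nabla_GE(Y),\nabla_GE(Y)+R\big)
 \le-\tfrac12\|\nabla_GE(Y)\|^2+\tfrac12K_1^2\|S\|^2 .
\]
This is \eqref{eq:EY} with $K=K_1^2/2$.\qed

\subsection{Proof of Lemma~\ref{lem:LS}}\label{app:LS}

We use the following case of \cite[Theorem 2]{FM}. Let
$\mathcal X\subset\mathcal Y$ be Hilbert spaces with continuous dense embedding.
Let $\Psi\in C^2(\mathcal X)$ have a real-analytic $\mathcal Y$-gradient
$\nabla\Psi:\mathcal X\to\mathcal Y$. Suppose that $\nabla\Psi(x_*)=0$ and that
the derivative of $\nabla\Psi$ at $x_*$ is Fredholm of index zero. Then there are
$\theta\in[\frac12,1)$ and $C$ such that
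$|\Psi(x)-\Psi(x_*)|^\theta\le C\|\nabla\Psi(x)\|_{\mathcal Y}$ for $x$ near $x_*$
in $\mathcal X$.

Let $\mathbb S^N$ denote the symmetric matrices. Take
$\mathcal X=\cD^N\times\R^{N\times N}\times\mathbb S^N$, define $\mathcal Y$
likewise with $L^N$ in place of $\cD^N$, and put
\[
 \Psi(U,B,M)=E(U)-\tfrac12\tr\big(M(U^\top U+B^\top B-I_N)\big).
\]
Its gradient
\[
 \nabla\Psi=\big(\nabla E(U)-UM,\ -BM,\ -\tfrac12(U^\top U+B^\top B-I_N)\big)
\]
is analytic by (A2). The derivative of $\nabla\Psi$ differs from the isomorphism
$\cA\oplus\mathrm{id}\oplus\mathrm{id}$ by a compact operator, because
$\cD\subset X$ is compact and $f'(U)$ maps $X^N$ boundedly to $L^N$. So it is
Fredholm of index zero.

For $U\in\cB^N\cap\cD^N$ let $x(U)=(U,S^{1/2},\Lambda(U))$. This map is
continuous. We have $\Psi(x(U))=E(U)$ and, by \eqref{eq:D},
$\|\nabla\Psi(x(U))\|_{\mathcal Y}^2=D(U)$. Finally $D(U_*)=0$ by
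\eqref{eq:compl}, so the cited inequality applies at $x(U_*)$.\qed

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

(1) We use two standard facts on parabolic equations \cite{LM}. A bounded
time-dependent bilinear form on $X^N$ that satisfies G{\aa}rding's inequality
gives, for data in $L^N$, a unique solution in
$L^2(X^N)\cap H^1((X')^N)\subset C(L^N)$. If the initial value lies in $X^N$ and
$\dot W+\cA W\in L^2(L^N)$, then $W\in H^1(L^N)\cap L^2(\cD^N)$.

By the second fact, Lemma~\ref{lem:par}(1) applies to \eqref{eq:linearized} and
gives $\|\Theta'(U_0)W_0\|_1\le C\|W_0\|$. Since $X\subset L$ is compact, so is
$\Theta'(U_0)$.

Suppose that $\zeta_1\in L^N$ satisfies $(\cA^{1/2}W(1),\zeta_1)=0$ for all
solutions $W$ of \eqref{eq:linearized}. We must show that $\zeta_1=0$. The
operators $k(t)=h'(U(t))\cA^{-1/2}$ are bounded on $L^N$ and continuous in $t$.
Let $\zeta$ solve the backward problem
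\[
 -\dot\zeta+\cA\zeta=k(t)^*\cA^{1/2}\zeta,\qquad \zeta(1)=\zeta_1 .
\]
The function $\xi=\cA^{1/2}W$ lies in $L^2(X^N)\cap H^1((X')^N)$ and satisfies
$\dot\xi+\cA\xi=\cA^{1/2}k(t)\xi$. Hence $(\xi(t),\zeta(t))$ is constant. As
$\xi(0)$ is an arbitrary element of $L^N$, we get $\zeta(0)=0$.

Now $\|-\dot\zeta+\cA\zeta\|\le C\|\zeta\|_1$, and $\zeta(\tau)\in X^N$ for almost
every $\tau$. Lemma~\ref{lem:par}(2), applied in reversed time on $[0,\tau]$,
shows that $\zeta=0$ on $[0,1)$. By continuity, $\zeta_1=0$.

(2) At the equilibrium $U$, equation \eqref{eq:linearized} reads
\begin{equation}\label{eq:lineq}
 \dot W=-\nabla^2E(U)W+W\Lambda+U\Lambda'[W],\qquad
 \Lambda'[W]=W^\top U\Lambda+U^\top\nabla^2E(U)W .
\end{equation}
The matrix $\Lambda'[W]$ is symmetric, being the derivative of a symmetric
matrix.

Suppose that $\Lambda a=\nu a$ with $\nu>0$ and $|a|=1$. Then $Ga=a$ by
\eqref{eq:compl}. For a solution of \eqref{eq:lineq}, the function
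$m(t)=(Ua,W(t)a)$ therefore satisfies $\dot m=2\nu m$. The initial value
$W_0=Uaa^\top$ gives $m(0)=1$. So the spectral radius of $\Theta'(U)$ is at least
$e^{2\nu}$, a contradiction. This proves $\Lambda\le0$.

Let $B=S^{1/2}$, so that $B\Lambda=0$. On the space
\[
 \mathcal T=\{(W,\Gamma)\in X^N\times\R^{N\times N}:\
 U^\top W+B\Gamma\text{ is skew-symmetric}\}
\]
consider the quadratic form
\[
 \mathfrak q(W,\Gamma)=\langle\nabla^2E(U)W,W\rangle
 -\tr(\Lambda W^\top W)-\tr(\Lambda\Gamma^\top\Gamma).
\]
If the second part of \eqref{eq:second} fails, then $\mathfrak q$ takes a negative
value on $\mathcal T$. The form satisfies G{\aa}rding's inequality, and
$X\subset L$ is compact. So $\mathfrak q$ attains a minimum $-\nu<0$ on the set
$\|W\|^2+\|\Gamma\|^2=1$ in $\mathcal T$. At a minimizer $W\ne0$, because
$\Lambda\le0$ gives $\mathfrak q(0,\Gamma)\ge0$. There is a symmetric multiplier
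$M$ such that
\[
 \nabla^2E(U)W-W\Lambda-UM=-\nu W,\qquad -\Gamma\Lambda-BM=-\nu\Gamma .
\]
In particular $W\in\cD^N$. Put $\Xi=U^\top W+B\Gamma$. Multiply the first equation
by $U^\top$ and the second by $B$, and add. Since $G+B^2=I_N$,
\[
 U^\top\nabla^2E(U)W-\Xi\Lambda-M=-\nu\Xi .
\]
Also $W^\top U\Lambda=(-\Xi-\Gamma^\top B)\Lambda=-\Xi\Lambda$. Hence
$\Lambda'[W]-M=-\nu\Xi$. The left side is symmetric and the right side is
skew-symmetric, so $M=\Lambda'[W]$. Thus $e^{\nu t}W$ solves \eqref{eq:lineq}, and
$\Theta'(U)$ has the eigenvalue $e^\nu>1$. This contradiction completes the
proof.\qed

\end{document}
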